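# NEARLY TIGHT ITERATION BOUNDS FOR AUGMENTED-TREE PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a diagonally-dominant symmetric positive-definite matrix can be preconditioned by dropping nonzeros. We consider $n$-by-$n$ matrices with a bounded number of nonzeros per row, and preconditioners whose graphs have treewidth at most $w\ge2$. Up to logarithmic factors, the best such preconditioner needs $\min\{n^{1/3},(n/w)^{1/2}\}$ conjugate-gradient iterations in the worst case. For planar matrices and $w\le\sqrt n$, the answer is $\min\{(n/w)^{1/3},n^{1/2}/w\}$.

The lower bounds apply to the actual number of iterations in exact arithmetic. They hold even if a spanning tree of the preconditioner is scaled by a common factor and its other edges are reweighted arbitrarily. The upper bounds use no reweighting and allow offdiagonals of both signs.

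Consequently, when the preconditioner is factored completely by classical sparse Cholesky, the optimal exponent of the total work is $9/7$ in general and $9/8$ for planar matrices.

## 1. Introduction

This paper studies the limits of a method due to Vaidya [15]. To solve a diagonally-dominant system $Ax=b$, the method deletes edges from the graph of $A$, adjusts the diagonal, and factors the resulting matrix $M$ completely. It then runs conjugate gradients with $M$ as the preconditioner.

Boman, Chen, Hendrickson and Toledo [5] analyzed the method for offdiagonals of arbitrary sign. With a bounded number of nonzeros per row, their augmented maximum-weight bases solve a system in $O(n^{1.75})$ work. For planar matrices with nonpositive offdiagonals the bound is $O(n^{1.2})$ [3], and a conjecture in [5] would extend this bound to all signs. We ask what the best possible choice of edges can achieve.

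Better choices are known when the offdiagonals are nonpositive. Spielman and Woo [13] showed that a low-stretch spanning tree of a sparse matrix gives $\tilde O(n^{1/3})$ iterations, where $\tilde O$ hides powers of $\log n$. Spielman and Teng [12, Theorem 4.3] obtained $\tilde O(n^{9/8})$ work for planar matrices by augmenting such a tree. They also obtained $\tilde O(n^{5/4})$ work for general sparse matrices by replacing the complete factorization with an inner iteration, and nearly linear work by recursion. Koutis, Miller and Peng [8] improved the recursion by scaling the tree and sampling the other edges.

Lower bounds are harder to obtain, because a large condition number does not imply slow convergence. Dropping one edge of a long cycle gives a large condition number, yet conjugate gradients terminates in two steps. Lower bounds for matrix-vector algorithms, such as [6], do not help either, since a preconditioner is chosen after reading $A$. We need a matrix for which *every* cheap preconditioner has many badly placed eigenvalues. We know of no earlier bound of this kind in terms of treewidth or factorization cost.

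We construct such matrices. Let
$$\Phi(n,w)=\min\Big\{n^{1/3},\Big(\frac nw\Big)^{1/2}\Big\},\qquad \Psi(n,w)=\min\Big\{\Big(\frac nw\Big)^{1/3},\frac{n^{1/2}}{w}\Big\}.$$
For each large $n$ there is one bounded-degree matrix on which every augmented-tree preconditioner (Definition 2.1) of treewidth $w$ needs $\Omega(\Phi(n,w)/\log^2n)$ iterations. There is also a planar matrix with the same property for $\Psi$. Both bounds are attained up to logarithmic factors, for $2\le w\le n$ and $2\le w\le\sqrt n$ respectively.

Thus, in the worst case, augmentation gains only logarithmic factors over the Spielman–Woo bound until the treewidth reaches $n^{1/3}$. With a classical complete factorization, the exponents $1.75$ and $1.2$ of [5] can be lowered to $9/7$ and $9/8$, and no further. In particular, the planar algorithm of [12] is nearly optimal in this class. Our planar upper bound also improves on the work bound conjectured in [5], although it uses a different construction.

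Section 2 defines the preconditioners and lists the tools that we cite. Section 3 describes a subgraph that cannot be cut without creating a prescribed eigenvalue. Section 4 gives a list of eigenvalues that slows conjugate gradients even when some of them are absent. Section 5 builds graphs in which many cuts are needed to reduce the treewidth. Section 6 combines these into the lower bound, our main result. Section 7 proves the matching upper bounds, and Section 8 derives the bounds on total work.

## 2. Background

This section fixes the model and recalls some known results. We write $\log$ for the base-2 logarithm, $\mathbf 1_i$ for the $i$th unit vector, and $X\preceq Y$ when $Y-X$ is positive semidefinite.

Throughout, $A$ is a symmetric, diagonally-dominant, positive-definite matrix of order $n\ge2$. Its graph $G_A$ has an edge $e=(i,j)$ of weight $\omega_e=|a_{ij}|$ for each nonzero offdiagonal pair. Following [5], the edge is *positive* if $a_{ij}<0$ and *negative* otherwise. Put $u_e=\sqrt{\omega_e}(\mathbf 1_i-\mathbf 1_j)$ for a positive edge and $u_e=\sqrt{\omega_e}(\mathbf 1_i+\mathbf 1_j)$ for a negative one. Then
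$$A=D+\sum_e u_eu_e^T,$$
where the diagonal matrix $D$ holds the *row weights* $a_{ii}-\sum_{j\ne i}|a_{ij}|$.

**Definition 2.1.** A *subgraph preconditioner* is a nonsingular matrix
$$M=\gamma D+\sum_e c_eu_eu_e^T,\qquad \gamma\ge0,\quad c_e\ge0 .$$
It is an *augmented-tree preconditioner* if $c_e$ is constant on some maximal spanning forest of $G_M$. It is a *dropping preconditioner* if $\gamma=1$ and every $c_e$ is $0$ or $1$.

Dropping preconditioners are the class introduced in [5, Section 3]. Each of them is an augmented-tree preconditioner, since we restrict neither the number nor the weights of the edges outside the forest. We prove the lower bounds for the larger class and the upper bounds for the smaller one.

**Definition 2.2.** The *width* of $M$ is the treewidth of $G_M$.

Equivalently, the width is the minimum, over elimination orderings, of the largest number of offdiagonal nonzeros in a column of the Cholesky factor. Here and below we disregard numerical cancellation. We use the following standard facts; see [4].

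- Treewidth does not increase when we pass to a minor.
- The $k$-by-$k$ grid has treewidth $k$ for $k\ge2$, and a planar graph on $r$ vertices has treewidth $O(\sqrt r)$.
- Every tree decomposition has a bag whose removal leaves no component with more than half of the vertices of the graph.
- Adding an edge increases the treewidth by at most one. An edge between different components does not increase it, unless it was zero.

We work in exact arithmetic and start from $x_0=0$. Let $x_*=A^{-1}b$. After $k$ preconditioned conjugate-gradient iterations,
$$x_*-x_k=p(M^{-1}A)x_*,\qquad \deg p\le k,\quad p(0)=1, \tag{1}$$
where $p$ minimizes the norm $\|x\|_A=(x^TAx)^{1/2}$ of the error. Multiplying $M$ by a positive scalar does not change the iterates.

**Definition 2.3.** For $b\ne0$ and $0<\epsilon<1$, let $I(A,M,b,\epsilon)$ be the least $k$ with $\|x_*-x_k\|_A\le\epsilon\|x_*\|_A$. Let $\kappa(A,M)$ be the ratio of the extreme eigenvalues of $M^{-1}A$.

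**Lemma 2.4.** *Let $M'\preceq M\preceq A\preceq\kappa M$, where $M'$ is positive definite and $M-M'$ has rank at most $k$. Then*
$$I(A,M',b,\epsilon)\le k+\big\lceil\tfrac12\sqrt\kappa\,\ln(2/\epsilon)\big\rceil .$$

*Proof.* All eigenvalues of $M'^{-1}A$ are at least 1. On the null space of $M-M'$ we have $x^TAx\le\kappa\,x^TM'x$, so at most $k$ eigenvalues exceed $\kappa$. For such a spectrum, the stated bound is due to Axelsson and Lindskog [2]; see also [13, Theorem 2.5]. □

The upper bounds rely on three further results.

**Lemma 2.5** (Abraham and Neiman [1]). *A weighted graph with at most $m$ edges, $m\ge n$, has a maximal spanning forest $T$ such that*
$$\sum_e\omega_e\sum_{f\in T(e)}1/\omega_f=O(m\log^2n),$$
*where $T(e)$ is the path in $T$ between the ends of $e$. It can be found in $O(m\log^2n)$ time.*

**Lemma 2.6** (Matrix Chernoff bound [14]). *Let $X$ be a sum of independent random positive-semidefinite matrices of order $n$, with positive-definite mean $Y$. If every summand is always $\preceq RY$, then $X\succeq Y/2$ with probability at least $1-ne^{-1/(8R)}$.*

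**Lemma 2.7** (Planar separators [9, 10]). *Let $G$ be a planar graph on $r$ vertices. For every $h\ge1$, one can delete $O(r/\sqrt h)$ vertices so that no component has more than $h$ vertices. A positive-definite matrix with graph $G$ can be ordered and factored in $O(r^{3/2})$ work, with $O(r\log r)$ nonzeros in the factor.*

## 3. Forcing an Eigenvalue

This section describes the building block of the construction. Cutting it creates an eigenvalue that depends neither on the position of the cut nor on the rest of the graph.

**Definition 3.1.** A *link of length* $s\ge2$ in $G_A$ consists of two internally disjoint paths, of $s$ edges each, between the same two vertices. Its edges are positive and have weight 1. Its interior vertices have degree 2 in $G_A$ and row weight 0. A preconditioner *cuts* the link if it omits an edge from each of the two paths.

Suppose that a subgraph preconditioner $M$ cuts a link with paths $v_0,\dots,v_s$ and $v'_0,\dots,v'_s$, where $v_0=v_0'$ and $v_s=v_s'$. Then $M$ omits exactly one edge from each path. Otherwise, the indicator vector of the vertices between two omitted edges would be a null vector of $M$.

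Let the omitted edges be $(v_{a-1},v_a)$ and $(v'_{a'-1},v'_{a'})$. Define the *sawtooth* $y$ of the link by
$$y(v_i)=\begin{cases}i,&i<a,\\ i-s,&i\ge a,\end{cases}\qquad y(v'_i)=\begin{cases}-i,&i<a',\\ s-i,&i\ge a',\end{cases}$$
and by $y=0$ elsewhere. It vanishes at both ends of the link.

**Lemma 3.2.** *The sawtooth satisfies $y^TAy=2s(s-1)$. If $M$ is an augmented-tree preconditioner with $c_e=1$ on its forest, then $Ay=sMy$. For arbitrary multipliers $c_e$, we have $\kappa(A,M)\ge s/2$.*

*Proof.* Let $g_i=\mathbf 1_{v_i}-\mathbf 1_{v_{i-1}}$, and define $g'_i$ likewise. Then
$$g_i^Ty=\begin{cases}1,&i\ne a,\\1-s,&i=a,\end{cases}\qquad g_i'^Ty=\begin{cases}-1,&i\ne a',\\ s-1,&i=a'.\end{cases} \tag{2}$$
Also $Dy=0$, and $u_e^Ty=0$ for every edge outside the link. Hence $y^TAy=2(s-1)+2(s-1)^2=2s(s-1)$.

The surviving edges of the link lie on no cycle of $G_M$. They therefore belong to every maximal spanning forest of $G_M$, and in the augmented-tree case their multipliers are 1. Since $\sum_ig_i=\sum_ig'_i$,
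$$My=\sum_{i\ne a}g_i-\sum_{i\ne a'}g_i'=g'_{a'}-g_a .$$
By (2), $(A-M)y=(s-1)(g'_{a'}-g_a)$. Thus $Ay=sMy$.

For the last claim, scale $M$ so that the smallest eigenvalue of $M^{-1}A$ is 1. Then $M\preceq A$. Each edge $e$ of the link has an interior endpoint $i$, so $c_e\le m_{ii}\le a_{ii}=2$. It follows that $y^TMy\le4(s-1)$, and the largest eigenvalue is at least $s/2$. □

## 4. A Spectrum That Tolerates Missing Eigenvalues

We will use links of the even lengths
$$s_j=2+2(j-1)^2,\qquad j=1,\dots,J,$$
which satisfy $j^2\le s_j\le2j^2$. A preconditioner can avoid a few of these eigenvalues by leaving all the corresponding links uncut. The next lemma shows that this does not help, as long as the harmonic sum of the avoided indices is small. The use of Lagrange interpolation to bound conjugate gradients from below is classical; see Greenbaum [7].

**Lemma 4.1.** *Let $U\subseteq\{1,\dots,J\}$ satisfy $\sum_{j\in U}1/j\le1/6$. There are real numbers $\alpha_j$, for $j\notin U$, with $\sum_j|\alpha_j|<12$ and*
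$$p(0)=\sum_{j\notin U}\alpha_j\,p(s_j)$$
*for every polynomial $p$ of degree less than $J/2$.*

*Proof.* Let $\ell_1,\dots,\ell_J$ be the Lagrange polynomials of the nodes $s_1,\dots,s_J$, and put $K=J-1$. For $0\le i\le K$,
$$|\ell_{i+1}(0)|=\prod_{0\le h\le K,\ h\ne i}\frac{1+h^2}{|h^2-i^2|}.$$
Since $\prod_{h\ge1}(1+h^{-2})=\sinh(\pi)/\pi$, the product of the numerators is at most
$$\frac{(K!)^2}{1+i^2}\cdot\frac{\sinh\pi}{\pi}.$$
The product of the denominators is $(K!)^2$ when $i=0$. When $i\ge1$, it is $(K-i)!\,(K+i)!/2\ge(K!)^2/2$. Therefore
$$\sum_{j=1}^J|\ell_j(0)|\le\frac{\sinh\pi}{\pi}\Big(1+2\sum_{i\ge1}\frac1{1+i^2}\Big)=\cosh\pi<12. \tag{3}$$

We now remove the nodes indexed by $U$. For $j\in U$, set
$$d_j=\lceil2J/j\rceil,\qquad \theta_j=\frac{1-\cos(\pi/(2d_j))}{s_j},\qquad q_j(\lambda)=T_{d_j}(1-\theta_j\lambda),$$
where $T_d$ is the Chebyshev polynomial of degree $d$. Then $q_j(0)=1$ and $q_j(s_j)=0$. Moreover,
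$$\theta_js_J\le\frac{\pi^2}{8d_j^2}\cdot\frac{2J^2}{j^2}\le\frac{\pi^2}{16}<2,$$
so $|q_j|\le1$ on $[0,s_J]$.

Let $q=\prod_{j\in U}q_j$. Its degree is at most $\sum_{j\in U}3J/j\le J/2$. If $\deg p<J/2$, then $pq$ has degree less than $J$, and interpolation gives
$$p(0)=p(0)q(0)=\sum_{j\notin U}\ell_j(0)\,q(s_j)\,p(s_j).$$
Take $\alpha_j=\ell_j(0)q(s_j)$ and apply (3). □

## 5. Graphs Whose Treewidth Is Hard to Reduce

Our next task is to arrange the links so that a preconditioner of small width must cut many of them. The arrangement is related to the grid-like minors of Reed and Wood [11], which certify treewidth by a family of crossing paths.

**Definition 5.1.** A *$(w,L)$-weave* is a graph of maximum degree at most 4 whose edges are partitioned into $wL$ sets, called *threads*, such that the union of any $12w$ threads has treewidth greater than $w$.

**Lemma 5.2.** *Let $w\ge1$ and $L\ge12$ be integers. There is a planar $(w,L)$-weave with at most $2wL$ edges per thread. There is also a $(w,L)$-weave with $O(L^2)$ edges per thread.*

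*Proof.* For the planar weave, take the $wL$-by-$wL$ grid, and let thread $i$ consist of row $i$ and column $i$. Any $12w$ threads contain a subdivision of the $12w$-by-$12w$ grid.

For the second weave, we first build a simple graph $\Gamma$ on $wL$ vertices. Choose $r=\lceil3L\ln(eL)\rceil$ independent uniform permutations. Join each vertex to its images, discarding loops and repeated edges. The degrees are at most $2r$.

Given two disjoint sets of $w$ vertices, one permutation maps no vertex of the first into the second with probability at most $(1-1/L)^w\le e^{-w/L}$. There are at most $(eL)^{2w}$ such pairs of sets, and $(eL)^{2w}e^{-rw/L}<1$. So we can fix $\Gamma$ such that any two disjoint sets of $w$ vertices are joined by an edge.

The weave has one vertex for each edge of $\Gamma$, and two private vertices for each vertex $i$ of $\Gamma$. Thread $i$ is a path between its private vertices that passes, in any order, through the vertices representing the edges at $i$. It has at most $2r+1=O(L^2)$ edges. Two threads share at most one vertex, and no vertex lies on three threads. Hence the threads are edge-disjoint and the degrees are at most 4.

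Suppose that the union of a set $Q$ of $12w$ threads has treewidth at most $w$. It then has a tree decomposition whose bags have at most $2w$ vertices. Replace each bag by the set of threads of $Q$ that meet it. Threads are connected, and threads adjacent in $\Gamma$ share a vertex. The result is therefore a tree decomposition of $\Gamma[Q]$, with bags of size at most $4w$.

Deleting a suitable bag leaves at least $8w$ vertices of $\Gamma[Q]$, in components of size at most $6w$. Collect components until their union first has at least $w$ vertices. This union has fewer than $7w$ vertices, so the other components contain more than $w$. No edge joins the two parts, which contradicts the choice of $\Gamma$. □

The factor $w$ in the length of the planar threads accounts for the difference between the two bounds: $\Psi(n,w)=\Phi(n/w,w)$.

## 6. A Lower Bound on the Number of Iterations

We can now state the main result.

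**Theorem 6.1.** *Let $F$ be either $\Phi$ or $\Psi$. For every sufficiently large $n$, there are an $n$-by-$n$ diagonally-dominant symmetric positive-definite matrix $A$ and a vector $b$ with the following properties. The matrix has at most 10 nonzeros per row, and its offdiagonal entries are $0$ or $-1$. Its graph is connected, and is planar if $F=\Psi$.*

*Let $M$ be any subgraph preconditioner for $A$, let $\tau$ be its width, and put*
$$k=\frac{F(n,\tau)}{8\log^2n}.$$

1. *If $M$ is an augmented-tree preconditioner, then $I\big(A,M,b,\frac1{17\sqrt n}\big)\ge k$.*
2. *If $M$ is an augmented-tree preconditioner, then $I(A,M,b',\frac1{12})\ge k$ for some $b'$.*
3. *For arbitrary multipliers, $\kappa(A,M)\ge k^2/2$.*

In part 1 the right-hand side is fixed first, so the preconditioner may depend on it. We prove the theorem after a lemma that handles a single width.

**Lemma 6.2.** *For integers $w,J\ge1$ there is a graph $H(w,J)$ of maximum degree at most 8, obtained from another graph by replacing each edge with a link, that has the following property. Let $H'$ be a subgraph of treewidth at most $w$. Let $U$ be the set of $j\le J$ such that $H'$ cuts no link of length $s_j$. Then $\sum_{j\in U}1/j\le1/6$.*

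*The graph can be chosen with $O((w+J)J^2\log^2(2J))$ vertices, or planar with $O(w(w+J)J^2\log(2J))$ vertices.*

*Proof.* Let $g=\lceil J/w\rceil$ and $L=\lceil73\sum_{j\le J}1/j\rceil$, and take $g$ disjoint $(w,L)$-weaves. For each $j\le J$, give the label $j$ to $\lceil72wg/j\rceil$ threads. Since $wg\ge J$, this number is at most $73wg/j$, so the $wgL$ threads suffice.

Delete the edges of the unlabelled threads and any isolated vertices. Replace each edge of a thread labelled $j$ by a link of length $s_j$. This defines $H(w,J)$.

A link of length $s_j$ has at most $4j^2$ vertices. If the threads have at most $\Delta$ edges, the number of vertices is at most
$$\sum_{j\le J}\frac{73wg}{j}\cdot\Delta\cdot4j^2\le292\,\Delta\,(w+J)J^2 .$$
Lemma 5.2 now gives both size bounds. Replacing edges by links preserves planarity.

Call a labelled thread *intact* if $H'$ cuts none of its links. An uncut link still connects its two ends, so $H'$ contains a subdivision of the union of the intact threads. Each weave therefore has fewer than $12w$ intact threads. Every thread whose label is in $U$ is intact, and so
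$$\sum_{j\in U}\frac{72wg}{j}\le12wg .\qquad\square$$

*Proof of Theorem 6.1.* We first construct $A$. For each power of two $w<2n$, let
$$J_w=\lfloor F(n,w)/\log^2n\rfloor .$$
Take the disjoint union of the graphs $H(w,J_w)$ with $J_w\ge1$, using the planar versions if $F=\Psi$.

If $F=\Phi$, then $(w+J_w)J_w^2\le2n/\log^4n$. If $F=\Psi$, then $w(w+J_w)J_w^2\le2n/\log^4n$. In both cases each graph has $O(n/\log^2n)$ vertices, so the union has at most $n/2$ vertices when $n$ is large.

Add a path that brings the number of vertices to $n$. In each component of the union, choose one end of a link and join it to its own vertex of this path. The resulting graph is connected, has degrees at most 9, and is planar if the union is. Let $A$ be its Laplacian with unit weights, plus a row weight of 1 at one vertex of the path. Then $A$ is positive definite, and all the links satisfy Definition 3.1.

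Next we construct $b$. In each link, designate one path as $v_0,\dots,v_s$, and let
$$b=\sum_{\text{links}}\ \sum_{i=1}^s(-1)^i(\mathbf 1_{v_i}-\mathbf 1_{v_{i-1}}).$$
A link has $2(s-1)\ge s$ interior vertices, so this sum involves at most $n$ edges, each once. The Cauchy–Schwarz inequality gives $\|x_*\|_A^2=b^Tx_*\le\sqrt n\,\|x_*\|_A$. Hence
$$\|x_*\|_A\le\sqrt n. \tag{4}$$

Now let $M$ be given. Since $M$ is nonsingular, $G_M$ is connected and $\tau\ge1$. Choose a power of two $w$ with $\tau\le w<2\tau$, and let $J=J_w$. We have $F(n,w)\ge F(n,\tau)/2$. If $J=0$, then $k<1$ and all three claims are trivial. Otherwise,
$$J\ge\frac{F(n,w)}{2\log^2n}\ge2k .$$
Apply Lemma 6.2 to the restriction of $G_M$ to $H(w,J)$, and let $U$ be the resulting set.

The indices $j$ with $J/2\le j\le J$ have harmonic sum at least $1/2$, so one of them is not in $U$. Lemma 3.2 gives $\kappa(A,M)\ge s_j/2\ge J^2/8\ge k^2/2$. This proves part 3.

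For the other two parts, scale $M$ so that $c_e=1$ on its forest. For each $j\notin U$, let $y_j$ be the sawtooth of a cut link of length $s_j$. By Lemma 3.2, $M^{-1}Ay_j=s_jy_j$. Let $p$ be any polynomial of degree less than $J/2$ with $p(0)=1$. Lemma 4.1 gives coefficients $\alpha_j$, independent of $p$, with
$$\sum_{j\notin U}\alpha_jp(s_j)=1,\qquad \sigma:=\sum_{j\notin U}|\alpha_j|<12. \tag{5}$$

By (5), $|p(s_j)|>1/12$ for some $j\notin U$. The vector $y_j$ vanishes on all the other links, and $s_j$ is even, so (2) gives $|y_j^Tb|=s_j$. The operator $M^{-1}A$ is self-adjoint in the $A$ inner product. Therefore
$$\|p(M^{-1}A)x_*\|_A\ge\frac{|y_j^TA\,p(M^{-1}A)x_*|}{\|y_j\|_A}=\frac{|p(s_j)|\,s_j}{\sqrt{2s_j(s_j-1)}}>\frac1{12\sqrt2}>\frac1{17}.$$
Together with (1) and (4), this proves part 1.

Finally, the $y_j$ are $A$-orthogonal, because their eigenvalues are distinct. Let
$$x'=\sum_{j\notin U}\sqrt{|\alpha_j|}\;\frac{y_j}{\|y_j\|_A},\qquad b'=Ax'.$$
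Then $\|x'\|_A^2=\sigma$. By (5) and the Cauchy–Schwarz inequality,
$$\|p(M^{-1}A)x'\|_A^2=\sum_{j\notin U}|\alpha_j|\,p(s_j)^2\ge1/\sigma .$$
The relative error is at least $1/\sigma>1/12$, which proves part 2. □

The proof uses only the form (1) of the error. Parts 1 and 2 therefore hold for every Krylov method preconditioned by $M$.

## 7. Preconditioners That Attain the Bound

This section shows that dropping preconditioners match Theorem 6.1, for any pattern of signs. We replace the maximum-weight basis by a slightly larger core. In this paper, a *cactus* is a graph whose cycles are pairwise vertex-disjoint.

**Lemma 7.1.** *Let $G_A$ have at most $m$ edges, where $m\ge n$. In $O(m\log^2n)$ time we can find a dropping preconditioner $B$ whose graph is a cactus, and numbers $\beta_e\ge1$ for the dropped edges, such that*
$$u_eu_e^T\preceq\beta_eB,\qquad\sum_e\beta_e=O(m\log^2n).$$

*Proof.* Take the forest $T$ of Lemma 2.5. After conjugating $A$ by a diagonal matrix of signs, we may assume that the edges of $T$ are positive. For $e\notin T$, let $C_e$ be the cycle that $e$ closes in $T$, and let $r_e=\sum_{f\in C_e}1/\omega_f$.

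Scan the negative edges in order of increasing $r_e$. Accept $e$ if $C_e$ is vertex-disjoint from the cycles of the edges accepted earlier. Let $B$ keep $T$ and the accepted edges. Its graph is a cactus. With a heavy-path decomposition of $T$, each test takes $O(\log^2n)$ time, and each vertex is marked as used at most once.

Let $e=(i,j)$ be a dropped edge. If it is positive, the Cauchy–Schwarz inequality along its tree path gives $(x_i-x_j)^2\le r_e\,x^TBx$.

If it is negative, its tree path contains a vertex $z$ of an accepted cycle $C_f$ with $r_f\le r_e$. Write $f=(h,l)$. As in [5, Lemma 5.6], we use this cycle to correct the sign:
$$x_i+x_j=\big[(x_i-x_z)+(x_j-x_z)\big]+\big[(x_z-x_h)+(x_h+x_l)+(x_z-x_l)\big].$$
The first bracket expands along $T(e)$ and the second along $C_f$, each edge appearing once with coefficient $\pm1$. The square of each bracket is thus at most $r_e\,x^TBx$. Hence $(x_i+x_j)^2\le4r_e\,x^TBx$.

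We may therefore take $\beta_e=4\omega_er_e$, and Lemma 2.5 bounds the sum. The matrix $B$ is nonsingular because $A\preceq(1+\sum_e\beta_e)B$. □

We augment the core using the sampling argument of Koutis, Miller and Peng [8]. The sampled edges can keep their original weights.

**Lemma 7.2.** *Let $1\le t\le m$. In expected $O(m\log^2n)$ time we can find a dropping preconditioner $M_t$ that consists of $B$ and at most $t$ further edges. With probability at least $1-2/n^2$, it satisfies*
$$M_t\preceq A\preceq O\Big(\frac{m\log^3n}{t}\Big)M_t .$$

*Proof.* Let $\rho=2(m+\sum_e\beta_e)/t\ge2$ and $K=24\rho\ln n$. Select each dropped edge independently with probability $p_e=\min\{1,\beta_e/\rho\}$, and let $M_t$ consist of $B$ and the selected edges. Consider
$$X=KB+\sum_{e\text{ selected}}u_eu_e^T/p_e .$$
Its mean $Y=KB+(A-B)$ dominates both $A$ and $KB$. A summand with $p_e<1$ is at most $\rho B\preceq(\rho/K)Y$. The deterministic summands can be split into equal parts that obey the same bound.

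By Lemma 2.6, $A\preceq Y\preceq2X$ with probability at least $1-1/n^2$. Since $\beta_e\ge1$, we have $1/p_e\le\rho\le K$. Hence $X\preceq KM_t$ and $A\preceq2KM_t$. The inequality $M_t\preceq A$ holds for every dropping preconditioner.

The expected number of selected edges is at most $t/2$. We repeat the selection until at most $t$ edges are chosen. This takes at most two rounds in expectation, and at most doubles the failure probability. □

The next lemma is the usual elimination of low-degree vertices [3, 12], adapted to a cactus.

**Lemma 7.3.** *Let $G_M$ be a cactus plus at most $t$ edges. Eliminating vertices of degree at most 2, in $O(n+t)$ work, reduces $G_M$ to a minor $R$ with at most $18t$ vertices. For every set $Z$ of vertices of $R$, the treewidth of $G_M-Z$ is at most the larger of 2 and the treewidth of $R-Z$.*

*Proof.* Mark the endpoints of the extra edges. Repeatedly eliminate an unmarked vertex of degree at most 2. Each step deletes a vertex of the cactus or replaces a path of two edges by one edge. After merging parallel edges, the cactus remains a cactus.

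Suppose that $r$ vertices remain. The remaining cactus has at most $r/3$ cycles, and so at most $4r/3$ edges. At least $r-2t$ of its vertices have degree 3 or more. Thus $3(r-2t)\le8r/3$, which gives $r\le18t$.

The same eliminations, applied to $G_M-Z$, involve only vertices of degree at most 2 and produce $R-Z$. This proves the last claim. □

In particular, $B$ has width at most 2.

**Theorem 7.4.** *Let $A$ be a diagonally-dominant symmetric positive-definite matrix with at most $d$ nonzeros per row, and let $2\le w\le n$. There is a dropping preconditioner $M$ of width at most $w$ such that, for all $b$ and $\epsilon$,*
$$I(A,M,b,\epsilon)=O\big(\Phi(n,w)\log^{3/2}n\,\log(2/\epsilon)\big).$$
*If $G_A$ is planar and $w\le\sqrt n$, then $\Phi$ can be replaced by $\Psi$. The constants depend only on $d$.*

*Proof.* Write $\Lambda=\log^{3/2}n\,\log(2/\epsilon)$, and let $M_t$ satisfy the conclusion of Lemma 7.2. Suppose that a nonsingular matrix is obtained from $M_t$ by dropping at most $k$ edges. By Lemma 2.4, it gives convergence within
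$$k+O\big(\Lambda\sqrt{n/t}\,\big) \tag{6}$$
iterations.

The core $B$ has width at most 2. Taking $k=t=n^{1/3}$ in (6) shows that it gives $O(\Lambda n^{1/3})$ iterations. This proves both claims when $w$ is below any fixed constant, so we may assume that $w$ is large.

The matrix $M_{w-2}$ has width at most $w$ and gives $O(\Lambda\sqrt{n/w})$ iterations. The better of $B$ and $M_{w-2}$ proves the first claim.

Now let $G_A$ be planar. The graph $R$ of Lemma 7.3 is then planar, so $M_t$ has width $O(\sqrt t)$. Taking $t$ to be a small constant times $w^2$ gives width at most $w$ and $O(\Lambda\sqrt n/w)$ iterations.

It remains to attain $(n/w)^{1/3}$. Let $t=n^{1/3}w^{2/3}$. Apply Lemma 2.7 to $R$, with $h$ a small constant times $w^2$. This gives a set $Z$ of $O(t/w)$ vertices such that $R-Z$ has treewidth at most $w-1$. Drop from $M_t$ the $O(dt/w)$ edges that meet $Z$. By Lemma 7.3, the remaining graph has treewidth at most $w-1$.

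The matrix may now be singular. Restore dropped edges that join different components, one at a time, until the components are those of $G_{M_t}$. The treewidth stays at most $w-1$.

On each component the null space now has dimension at most one, because a null vector is determined along the edges by any one of its entries. If a component has a null vector $x\ne0$, then $u_e^Tx\ne0$ for some dropped edge $e$ of $M_t$ in that component, since $M_t$ is nonsingular. Restore one such edge in each singular component.

The result is a nonsingular dropping preconditioner of width at most $w$. In (6) we have $k=O(t/w)$, and $t/w=\sqrt{n/t}=(n/w)^{1/3}$. □

## 8. The Total Work

We now account for the entire solution process, in the model of [5]. The preconditioner is ordered arbitrarily and factored completely by sparse Cholesky, without fast matrix multiplication and without exploiting cancellation. Each iteration costs an amount proportional to the number of nonzeros in $A$ and in the factor.

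**Theorem 8.1.** *In this model, the optimal worst-case exponents $\mu$ for augmented-tree preconditioners are as follows.*

| Matrices | Work that is counted | $\mu$ |
|---|---|---|
| $O(n)$ nonzeros | all | $9/7$ |
| planar | all | $9/8$ |
| $O(n)$ nonzeros | iterations only | $5/4$ |

*More precisely, in each case a randomized construction of a dropping preconditioner reaches accuracy $\epsilon$, with high probability, in $O(n^\mu\log^{3/2}n\log(2/\epsilon))$ work. On the matrices of Theorem 6.1, every augmented-tree preconditioner needs $\Omega(n^\mu/\log^2n)$ work to reach accuracy $1/12$ for some right-hand side. This holds even if choosing and ordering the preconditioner are free.*

*Proof.* We begin with the lower bounds. If $M$ has width $\tau$, then in any ordering some column of the factor has at least $\tau$ offdiagonal nonzeros. Their indices form a clique in the filled graph. The factor therefore has $\Omega(\tau^2)$ nonzeros and costs $\Omega(\tau^3)$ to compute. We combine this with part 2 of Theorem 6.1.

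In the first case, either $\tau>n^{3/7}$ and the factorization costs $\Omega(n^{9/7})$, or $\Phi(n,\tau)\ge n^{2/7}$. In the second case, either $\tau>n^{3/8}$ and the factorization costs $\Omega(n^{9/8})$, or $\Psi(n,\tau)\ge n^{1/8}$. Since every iteration costs $\Omega(n)$, both bounds follow.

In the third case, an iteration costs $\Omega(n+\tau^2)$. If $\tau\le\sqrt n$, then $n\,\Phi(n,\tau)\ge n^{5/4}$. Otherwise, $\tau^2\,\Phi(n,\tau)=\tau^{3/2}n^{1/2}\ge n^{5/4}$.

For the upper bounds we use $M_t$, which needs $O(\sqrt{n/t}\,\log^{3/2}n\log(2/\epsilon))$ iterations. After the eliminations of Lemma 7.3, a dense factorization of the remainder costs $O(t^3)$ and has $O(t^2)$ nonzeros. We take $t=n^{3/7}$ in the first case and $t=n^{1/2}$ in the third. In the planar case, Lemma 2.7 reduces these costs to $O(t^{3/2})$ and $O(t\log t)$, and we take $t=n^{3/4}$. In all three cases an iteration costs $O(n)$. □

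## 9. Conclusions

This paper determines, up to logarithmic factors, the worst-case trade-off between the width of an augmented-tree preconditioner and its iteration count on bounded-degree matrices. No rule for choosing or augmenting a basis can bring the exponent of the total work below $9/7$, or below $9/8$ for planar matrices, as long as the preconditioner is factored completely in the classical way. Dropping alone attains both exponents, for arbitrary signs.

The lower bounds concern this method only. They do not apply to recursive solvers, to preconditioners with new edges or vertices, or to solvers that eliminate part of $A$ before dropping anything.

If the edges of the spanning tree may also be reweighted individually, we prove only a bound on the condition number, namely part 3 of Theorem 6.1. It gives the same exponents when a solver is charged $\sqrt\kappa$ iterations. Whether such reweighting can reduce the actual worst-case number of iterations is not settled here.
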